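\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cond}{Condition}[section]

\begin{document}
\title{Recursive ECF identification of L\'evy systems\\ at the optimal rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Gerencs\'er and M\'anfay \cite{GM14} turned their three-stage empirical characteristic function (ECF) method \cite{GM13} into a recursion. It estimates the system parameter $\theta^*$ and the noise parameter $\eta^*$ of a linear system driven by the increments of a L\'evy process. Their main result, Theorem 4.1 of \cite{GM14}, shows that both errors are of order $N^{-1/2}$ in every $L^q$, and gives the asymptotic covariances for a fixed finite set of frequencies. It assumes joint stability of the inverse filters, global stability of an associated ODE, and a finite exponential moment of the squared noise. As shown in Section 1, the last assumption leaves only Gaussian noise.

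We construct a new three-stage recursion which needs none of these assumptions and starts from arbitrary initial values. The noise may be any L\'evy increment with finite variance, or any in the domain of attraction of a stable law. Our main result, Theorem \ref{thm:main}, gives the following.
\begin{itemize}
\item With finitely many frequencies, memory and work per observation are bounded. The error in $\theta^*$ is of order $1/a_N$ in every $L^q$, where $N\E\min(1,e^2/a_N^2)=1$ for a noise variable $e$. For $\alpha$-stable noise this is $N^{-1/\alpha}$, and $\alpha$ need not be known. If the noise has finite Fisher information for location, no estimator, recursive or not, has a better rate.
\item For centred noise with finite variance the covariances of \cite{GM14} are attained. If the number of frequencies grows, however slowly, the Cram\'er--Rao bound is attained exactly in regular models.
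\item The estimate of $\eta^*$ has the same covariance when the variance is infinite.
\end{itemize}

The rate $N^{-1/\alpha}$ is known, in distribution, for off-line M-estimators and maximum likelihood, see \cite{DKL}, \cite{Davis} and \cite{ACD}. Sample correlations can be updated on-line, but for symmetric stable noise they only reach $(N/\log N)^{-1/\alpha}$, with a heavy-tailed limit, see \cite{DR}. Recent on-line moment methods, see \cite{OGMM} and \cite{Nguyen}, reach the rate $N^{-1/2}$ and the efficiency of a fixed set of moments. Off-line efficient estimation from the characteristic function of residuals is studied in \cite{Velasco}. We know of no earlier bounded-memory estimator with the rate $N^{-1/\alpha}$, even in probability.

\section{General setting and basic estimates}

Let $(e_n)$ be the increments of a L\'evy process over intervals of equal length, and let $\mathcal F_n=\sigma(e_t:t\le n)$. We write $e$ for a generic increment and $\varphi(u)=\varphi(u,\eta^*)$ for its characteristic function. By infinite divisibility $\varphi$ has no zeros. We observe $y_1,y_2,\dots$, where $y=A(\theta^*,q^{-1})e$ is the stationary output of
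\[
x_{n+1}=H(\theta^*)x_n+K(\theta^*)e_n,\qquad y_n=T(\theta^*)x_n+e_n .
\]

\begin{cond}\label{c:sys}
$\theta^*$ is interior to a known compact set $D_\theta\subset\mathbb R^p$, and $H,K,T$ are $C^2$ on a neighbourhood of $D_\theta$. The matrix $H(\theta^*)$ and each matrix $H(\theta)-K(\theta)T(\theta)$, $\theta\in D_\theta$, are stable. We have $A(\theta,\cdot)\ne A(\theta^*,\cdot)$ for $\theta\ne\theta^*$, and the $p$ partial derivatives of $A(\theta,\cdot)$ at $\theta^*$ are linearly independent.
\end{cond}

The letters $c,C$ denote positive constants which may depend on the true model and may change from line to line. As in \cite{GM14}, $\xi_N=O_M(r_N)$ means that $\xi_N/r_N$ is bounded in $L^q$ for every $q\ge1$. Such bounds can be multiplied, by H\"older's inequality. Put
\[
m(x)=\min(1,x^2),\qquad V(b)=\E\,m(e/b),\qquad a_N=\inf\{b\ge1:NV(b)\le1\}.
\]
We often use that $m(x+y)\le2m(x)+2m(y)$ and $m(\lambda x)\le\lambda^2m(x)$ for $\lambda\ge1$.

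\begin{cond}\label{c:noise}
$e$ is not constant, and for some $\delta\in(0,2]$ we have $V(\lambda b)\le C\lambda^{-\delta}V(b)$ for all $\lambda,b\ge1$.
\end{cond}

This is Feller's condition of stochastic compactness, see \cite{Feller}. If $\E e^2<\infty$ it holds with $\delta=2$, because $b^2V(b)\uparrow\E e^2$. In the domain of attraction of an $\alpha$-stable law it holds with any $\delta<\alpha$, because $V$ is regularly varying with index $-\alpha$. It implies $cb^{-2}\le V(b)\le Cb^{-\delta}$ for $b\ge1$, so $y$ is well defined. For large $N$,
\begin{equation}\label{eq:aN}
NV(a_N)=1,\qquad cN^{1/2}\le a_N\le CN^{1/\delta},\qquad a_{2N}\le Ca_N .
\end{equation}
Since $a_N^2/N=\E\min(e^2,a_N^2)$, the ratio $a_N/\sqrt N$ tends to infinity exactly when $\E e^2=\infty$. For $\alpha$-stable noise $a_N$ is of order $N^{1/\alpha}$.

In contrast, \cite{GM14} requires $\E\exp(ce^2)<\infty$ for some $c>0$. If the L\'evy measure is not zero, $e$ has an independent compound Poisson summand whose jumps have one sign and size at least some $r>0$. Then $\PP(|e|\ge rn-C)\ge c^n/n!$ for all $n\ge1$, and the requirement fails.

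\medskip
To \emph{start the filter at $\theta$} after time $s$ means to feed $y_{s+1},y_{s+2},\dots$ into $A^{-1}(\theta,q^{-1})$ and into its $\theta$-gradient, both with zero initial state. This is a finite-dimensional recursion. Its outputs are denoted by $\varepsilon_n\in\mathbb R$ and $X_n\in\mathbb R^p$, and we put
\[
d_n=\varepsilon_n-e_n,\qquad \Delta=\theta-\theta^* .
\]
The time $s$ will be a stopping time and $\theta$ will be $\mathcal F_s$-measurable. Since $A^{-1}$ has leading coefficient one, $d_n$ and $X_n$ are then predictable.

Write $A^{-1}(\theta,q^{-1})A(\theta^*,q^{-1})=1+\sum_{j\ge1}c_j(\theta)q^{-j}$ and $X_n^*=\sum_{j\ge1}\nabla c_j(\theta^*)e_{n-j}$. By Condition \ref{c:sys}, the $c_j$ vanish simultaneously only at $\theta^*$, and the vectors $\nabla c_j(\theta^*)$ span $\mathbb R^p$. By compactness,
\begin{equation}\label{eq:ident}
\sup_j|c_j(\theta)|\ge c|\theta-\theta^*|,\qquad\theta\in D_\theta .
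\end{equation}
Choose $\gamma<1$ such that $\gamma^2$ is strictly larger than all spectral radii in Condition \ref{c:sys}, and put
\[
W_n=C_0\sum_{j\ge1}\gamma^j|e_{n-j}| .
\]
The $c_j$ and their first two derivatives are $O(\gamma^{2j})$, uniformly in $\theta$. The zero initial state changes the filter outputs by at most $C\sum_{j\ge n-s}\gamma^{2j}|e_{n-j}|$. Hence, if $C_0$ is large enough, Taylor's formula gives the pathwise bounds
\begin{equation}\label{eq:filter}
\begin{gathered}
|X_n|,\ |X_n^*|\le W_n,\qquad |d_n|,\ |X_n-X_n^*|\le(|\Delta|+\gamma^{n-s})W_n,\\
|d_n-X_n^T\Delta|\le(|\Delta|^2+\gamma^{n-s})W_n .
\end{gathered}
\end{equation}

The next two lemmas take the place of moment conditions. In both, $J$ is a deterministic interval of $t\ge1$ integers.

\begin{lemma}\label{l:energy}
For $b\ge1$ we have $\E\exp\big(c\sum_Jm(W_n/b)\big)\le\exp(CtV(b))$. In particular, $\E m(W_0/b)\le CV(b)$ and $\sum_Jm(W_n/b)=O_M(1+tV(b))$.
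\end{lemma}

\begin{proof}
We have $W_n^2\le C\sum_j\gamma^je_{n-j}^2$, and $\sum_{j\ge0}\min(1,\gamma^jx)\le C\log(1+x)$ for $x\ge0$. Grouping the terms according to the noise variable gives
\[
\sum_Jm(W_n/b)\le C\sum_{l<\max J}\log(1+e_l^2/b_l^2),\qquad b_l=b\gamma^{-(\min J-l)_+/2}.
\]
Since $(1+x)^{\delta/4}-1\le\min(x,x^{\delta/4})$, Condition \ref{c:noise} gives
\[
\E(1+e^2/b_l^2)^{\delta/4}-1\le V(b_l)+\sum_{j\ge0}2^{(j+1)\delta/2}V(2^jb_l)\le CV(b_l).
\]
It also gives $\sum_lV(b_l)\le CtV(b)$. The claim follows by independence.
\end{proof}

Given a \emph{gate} $b$ and vectors $X_n$, $n\in J$, let $g_n=\mathbf 1\{|X_n|\le b\}$, let $\bar X$ be the mean of the $X_n$ with $g_n=1$, and put
\[
\Gamma_J=\sum_Jg_n(X_n-\bar X)(X_n-\bar X)^T .
\]
Then $v^T\Gamma_Jv=\min_{a\in\mathbb R}\sum_Jg_n(v^TX_n-a)^2$. Thus $\Gamma_J$ is superadditive in $J$, and $\Gamma_J\preceq\sum_Jg_nX_nX_n^T$.

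\begin{lemma}\label{l:exc}
There are constants $\kappa_0,b_*>0$ with the following property. Call $(X_n)$ admissible on $J$ if $|X_n|\le W_n$ and $|X_n-X_n^*|\le\kappa_0W_n$ there. For $b\ge b_*$, outside an event of probability at most $C\exp(-ctV(b))$,
\[
\sum_Jm(W_n/b)\le CtV(b),\qquad \Gamma_J\succeq c\,tb^2V(b)I
\]
for all admissible sequences simultaneously.
\end{lemma}

\begin{proof}
We may assume that $\mu=tV(b)$, and hence $t$, is large. The first bound follows from Lemma \ref{l:energy}. Fix a unit vector $v$ and put $b'=b/b_*\ge1$, with $b_*$ to be chosen.

The filter from $e$ to $X^*$ is rational. Let $\mathcal Q(z)$ be $1-z$ times a common denominator of its components. Then
\[
Y_n=\mathcal Q(q^{-1})v^TX_n^*=\sum_{j=0}^rp_j(v)e_{n-j},
\]
with $r\ge\deg\mathcal Q$ independent of $v$. The $p_j(v)$ are linear in $v$ and vanish together only for $v=0$, so some $|p_j(v)|\ge c$. Replacing the corresponding $e_{n-j}$ by an independent copy gives
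\[
4\,\E m(Y_n/b')\ge c\,\E m((e-e')/b'),
\]
where $e'$ is an independent copy of $e$. Restricting to the event that $|e'|$ is at most its median gives $V(b')\le4\E m((e-e')/b')+C/b'^2$. Also $\E m((e-e')/b')\ge c/b'^2$. Hence $\E m(Y_n/b')\ge cV(b')$.

Since $\mathcal Q(1)=0$, for every real $a$ we have
\[
m(Y_n/b')\le C\sum_{j=0}^rm\big((v^TX^*_{n-j}-a)/b'\big).
\]
Apply Chernoff's bound to the independent variables $m(Y_n/b')$, with the indices $n$ spaced $r+1$ apart and $n-r,n\in J$. Outside an event of probability $\exp(-c\mu)$ we get
\[
\inf_a\sum_Jm\big((v^TX_n^*-a)/b'\big)\ge ctV(b')\ge cb_*^{\delta}\mu,
\]
with $c$ independent of $b_*$ and $v$. Let $J^\circ=\{n\in J:W_n\le b\}$. By the first bound, $J\setminus J^\circ$ has at most $C\mu$ elements. Fixing $b_*$ large, we obtain
\[
\inf_a\sum_{J^\circ}(v^TX_n^*-a)^2\ge b'^2\mu .
\]
Impose this for all $v$ in a finite $\kappa_0$-net of the unit sphere. If $|v'-v|\le\kappa_0$, $|v'|=1$ and $X$ is admissible, then $|v'^TX_n-v^TX_n^*|\le2\kappa_0W_n$. Moreover $\sum_{J^\circ}W_n^2\le Cb^2\mu$. For small $\kappa_0$ the triangle inequality gives $\inf_a\sum_{J^\circ}(v'^TX_n-a)^2\ge b'^2\mu/4$. Finally, $g_n=1$ on $J^\circ$.
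\end{proof}

We use two standard inequalities for martingale differences $\xi_n$ in a fixed finite dimension. If $|\xi_n|\le w_n$ with $w_n$ predictable, the Azuma--Hoeffding inequality gives
\begin{equation}\label{eq:azuma}
\PP\Big(\exists t:\ \Big|\sum_{n\le t}\xi_n\Big|\ge x,\ \sum_{n\le t}w_n^2\le z\Big)\le C\exp(-cx^2/z).
\end{equation}
For $q\ge2$, the Burkholder--Rosenthal inequality, see \cite[Theorem 2.11]{HH}, gives
\begin{equation}\label{eq:burk}
\Big\|\sum\xi_n\Big\|_q\le C_q\Big\|\Big(\sum\E[\,|\xi_n|^2\mid\mathcal F_{n-1}]\Big)^{1/2}+\max_n|\xi_n|\Big\|_q .
\end{equation}

\section{Recursive ECF for the dynamics, without a noise model}

Time is divided into \emph{epochs} $J_k=[\ell,2\ell)$, where $\ell=2^k$ throughout. Stored estimates start at arbitrary points of their domains. An instruction that is undefined is skipped. The first few epochs do not affect our claims, so $k$ is assumed large in the proofs.

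A regressor $X_n$ of size $b$ carries information on $\theta^*$ at the scale $1/b$. A bounded periodic score can extract it only if the current error is already below $1/b$, and bounded memory does not let us store all such observations for later. We therefore open the gate gradually. Each gate is kept just long enough to earn the accuracy needed for the next one. The required time depends on the unknown tail, so it is set by a stopping rule.

Maximizing the modulus of the residual ECF is the idea of functional least squares, see \cite{HW}. Suppressing large regressors goes back at least to self-weighting, see \cite{Ling}, and stopping on observed information is used in \cite{LS}. The successive change of scale resembles zooming in quantized control, see \cite{BL}.

\medskip\noindent
{\bf Algorithm 1} [Multiscale ECF recursion] In epoch $k$ put $B=\lceil\ell^{1/4}\rceil$.

\emph{First half: search.} Take the regular grid with $\lfloor\ell^{1/(2p)}\rfloor$ points per axis in a fixed cube containing $D_\theta$. Visit its points in turn, for $\lfloor\sqrt\ell/2\rfloor$ steps each. At a point of $D_\theta$, start the filter and average $\ee^{iu\varepsilon_n}$ for $u=1$ and $u=\sqrt2$. Keep only the point $\theta_0$ with the largest sum of the two moduli so far, and its average $\hat\phi$ for $u=1$.

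\emph{Second half: rounds $j=0,1,\dots$} Use the gate $b_j=2^jk$. Start the filter at $\theta_j$ and wait $B$ steps. Then collect data over a growing interval $J$, until its length $t$ first satisfies
\begin{equation}\label{eq:stop}
t\sum_Jg_n|X_n|^2\ge\ell b_j^2 .
\end{equation}
Compute
\[
\beta=\Gamma_J^{-1}\sum_Jg_n(X_n-\bar X)\ee^{i\varepsilon_n},\qquad
\theta_{j+1}=\theta_j-\operatorname{Im}(\beta/\hat\phi).
\]
Reset $\theta_{j+1}$ to $\theta_j$ if it is undefined, lies outside $D_\theta$, or is farther than $1/b_j$ from $\theta_j$.

At the end of the epoch abandon the current round, and call the latest iterate $\bar\theta_{k+1}$.

\medskip
Only running sums and counters are stored, so memory and work per step are bounded.

\begin{lemma}\label{l:search}
With probability at least $1-C\exp(-\ell^c)$ we have $|\theta_0-\theta^*|+|\hat\phi-\varphi(1)|\le C\ell^{-c}$.
\end{lemma}

\begin{proof}
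The stationary residual at $\theta$ has characteristic function
\[
\phi(u,\theta)=\varphi(u)\prod_{j\ge1}\varphi(uc_j(\theta)).
\]
Put $F(\theta)=|\phi(1,\theta)|+|\phi(\sqrt2,\theta)|$. The set where $|\varphi|=1$ is a closed proper subgroup of $\mathbb R$, so it cannot contain both $x\ne0$ and $\sqrt2x$. Also $1-|\varphi(x)|\ge cx^2$ near zero. Thus $2-|\varphi(x)|-|\varphi(\sqrt2x)|\ge cx^2$ on bounded sets. By (\ref{eq:ident}),
\[
F(\theta^*)-F(\theta)\ge c|\Delta|^2 .
\]
On the other hand, Lemma \ref{l:energy} gives, for $u=1,\sqrt2$,
\[
|\phi(u,\theta)-\varphi(u)|\le C\,\E\min(1,|\Delta|W_0)\le C|\Delta|^{\delta/2}.
\]

Outside an event of probability $C\ell\gamma^{\delta B/2}$ we have $W_n\le\gamma^{-B/2}$ on $J_k$. After the first $B$ steps of a visit, $\varepsilon_n$ is then within $C\gamma^{B/2}$ of $e_n+\sum_{j\le B}c_j(\theta)e_{n-j}$. The characteristic function of the latter is within $C\gamma^{\delta B/2}$ of $\phi(u,\theta)$. These variables split into $B+1$ subsequences, each consisting of at least $c\ell^{1/4}$ independent terms. By Hoeffding's inequality and a union bound, all averages are within $C\ell^{-1/16}$ of the corresponding $\phi(u,\theta)$, outside an event of probability $C\exp(-\ell^c)$.

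Some grid point in $D_\theta$ is within $C\ell^{-1/(2p)}$ of $\theta^*$. Hence $F(\theta^*)-F(\theta_0)\le C\ell^{-c}$, and both assertions follow.
\end{proof}

Put $v_j=V(b_j)$, $\mu_j=(\ell v_j)^{1/2}$ and $t_j=\ell/\mu_j$. Then $t_jv_j=\mu_j$, $t_j^2v_j=\ell$ and $t_j\ge\sqrt\ell$. We shall see that round $j$ lasts about $t_j$ steps.

\begin{lemma}\label{l:rounds}
There is a constant $\mu_*>1$ such that, whenever $\mu_{j^*}\ge\mu_*$,
\[
\PP\big(|\bar\theta_{k+1}-\theta^*|>2/b_{j^*}\big)\le C\exp(-\mu_{j^*}^c).
\]
\end{lemma}

\begin{proof}
For $j\le j^*$, Condition \ref{c:noise} gives $\mu_j\ge c2^{\delta(j^*-j)/2}\mu_{j^*}$. Also $k\le b_j\le a_\ell$, so $\gamma^B\le b_j^{-2}$ by (\ref{eq:aN}). Let $\kappa\le1/2$ be a small constant, fixed below. Constants in probability bounds may depend on $\kappa$, but those in pathwise bounds do not.

\emph{A good event.} Fix $j\le j^*$ and write $b=b_j$, $v=v_j$, $\mu=\mu_j$. For a constant $c_2$ chosen below, cover the epoch by consecutive blocks of length $\lfloor c_2t_j/4\rfloor$. There are at most $C\mu$ blocks. On each of them apply Lemma \ref{l:exc} with $b$, and Lemma \ref{l:energy} with $b^2$, noting that $V(b^2)\le Ck^{-\delta}v$.

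An interval $J\subset J_k$ of length $t\ge c_2t_j$ contains blocks of total length at least $t/2$, and is covered by blocks of total length at most $2t$. So, outside an event of probability $C\mu\exp(-c\mu)$, all such intervals and all sequences admissible on them satisfy
\begin{equation}\label{eq:good}
\sum_Jm(W_n/b)\le C_1tv,\qquad \Gamma_J\succeq c_1tvb^2I,\qquad \sum_Jm(W_n/b^2)\le\kappa^4tv .
\end{equation}
Here $c_1\le C_1$ do not depend on $c_2$ or $\kappa$. We take $c_2=\frac12C_1^{-1/2}$.

Let $\xi_n=\ee^{i\varepsilon_n}-\varphi(1)\ee^{id_n}$. These are martingale differences bounded by 2. Membership of $n$ in the collecting phase of round $j$ is predictable. Hence, by (\ref{eq:azuma}), we may also assume that
\begin{equation}\label{eq:mart}
\Big|\sum_Jg_nX_n\xi_n\Big|\le\kappa^2b\mu,\qquad \sqrt v\,\Big|\sum_Jg_n\xi_n\Big|\le\kappa^2\mu
\end{equation}
for the interval $J$ collected in round $j$, provided that $|J|\le C_2t_j$ and $\sum_Jg_n|X_n|^2\le C_1C_2b^2\mu$. Here $C_2=c_1^{-1/2}+1$, and the exceptional probability is at most $C\exp(-c\mu)$.

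Intersect these events over $j\le j^*$, and intersect with the event of Lemma \ref{l:search}. Since $\mu_{j^*}\le\sqrt\ell$, the total exceptional probability is at most $C\exp(-\mu_{j^*}^c)$.

\emph{Induction.} On this event we show that rounds $0,\dots,j^*$ are completed and that $|\theta_j-\theta^*|\le\kappa/b_j$ for $j\le j^*+1$. For $j=0$ the bound follows from Lemma \ref{l:search}. Suppose it holds for $\Delta=\theta_j-\theta^*$. After the waiting period, (\ref{eq:filter}) shows that $X$ is admissible and that $|d_n-X_n^T\Delta|\le2W_n/b^2$.

We have $\tr\Gamma_J\le\sum_Jg_n|X_n|^2\le b^2\sum_Jm(W_n/b)$. So for $t\ge c_2t_j$ the left side of (\ref{eq:stop}) lies between $c_1t^2vb^2$ and $C_1t^2vb^2$. It is nondecreasing in $t$, and the right side equals $t_j^2vb^2$. Thus the rule stops at a length
\[
c_2t_j\le t\le C_2t_j .
\]
There is enough time for this, because $\sum_{j\le j^*}(B+C_2t_j)\le C\ell/\mu_{j^*}\le\ell/2$ if $\mu_*$ is large.

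Now write
\[
\ee^{i\varepsilon_n}=\varphi(1)(1+iX_n^T\Delta)+\xi_n+\rho_n,\qquad
|\rho_n|\le\min(2,|d_n-X_n^T\Delta|)+|X_n^T\Delta|^2 .
\]
Since $g_n|X_n^T\Delta|^4\le\kappa^4m(W_n/b)$, (\ref{eq:good}) gives $\sum_Jg_n|\rho_n|^2\le C\kappa^4tv$. The contribution of $\rho$ to $\beta$ is therefore at most
\[
\|\Gamma_J^{-1}\|^{1/2}\Big(\sum_Jg_n|\rho_n|^2\Big)^{1/2}\le C\kappa^2/b .
\]
Next, $\sum_Jg_n\ge t(1-C_1v)\ge t/2$, so $|\bar X|\le Cb\sqrt v$. By (\ref{eq:mart}), the contribution of $\xi$ is at most $C\kappa^2b\mu/(c_1tvb^2)\le C\kappa^2/b$. Hence $|\beta-i\varphi(1)\Delta|\le C\kappa^2/b$.

Lemma \ref{l:search} gives $|\varphi(1)/\hat\phi-1|\le1/4$. So
\[
|\operatorname{Im}(\beta/\hat\phi)-\Delta|\le\frac{C\kappa^2}{b}+\frac{\kappa}{4b}\le\frac{\kappa}{2b},
\]
once $\kappa$ is fixed small enough. The step has length at most $3\kappa/(2b)\le1/b$ and ends in $D_\theta$, so no resetting occurs. This completes the induction.

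Whatever happens in the later rounds, they move the iterate by at most $\sum_{j>j^*}1/b_j=1/b_{j^*}$.
\end{proof}

\begin{theorem}\label{thm:pilot}
Under Conditions \ref{c:sys} and \ref{c:noise}, for all $k$ and $b\ge1$,
\[
\PP\big(|\bar\theta_{k+1}-\theta^*|>4/b\big)\le C\exp\big(-(\ell V(b))^c\big).
\]
Consequently $\Delta_k:=\bar\theta_k-\theta^*=O_M(1/a_\ell)$.
\end{theorem}

\begin{proof}
We may assume that $\ell V(b)\ge\mu_*^2$. If $b\ge k$, apply Lemma \ref{l:rounds} with $b_{j^*}\le b<2b_{j^*}$. If $b<k$, use Lemma \ref{l:search} and the fact that all rounds together move the iterate by at most $2/k$.

For $b=a_\ell/x$ with $1\le x\le a_\ell$ we have $\ell V(b)\ge cx^\delta$. Together with the boundedness of $D_\theta$ and (\ref{eq:aN}), this gives the moment bound.
\end{proof}

The constants above are uniform for true parameters near $\theta^*$. Indeed, (\ref{eq:ident}) and (\ref{eq:filter}) hold locally uniformly, and $\mathcal Q$ and $p_j$ can be chosen continuous in $\theta^*$. A two-point argument shows that the rate is locally minimax.

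\begin{theorem}\label{thm:lower}
Assume Conditions \ref{c:sys} and \ref{c:noise}, and let $e$ have a known density $f$ with finite Fisher information for location. There is $c_0>0$ such that, for large $N$, every $\theta$ with $|\theta-\theta^*|=2c_0/a_N$ and every estimator $\check\theta$ based on $y_1,\dots,y_N$ satisfy
\[
\max_{\vartheta\in\{\theta,\theta^*\}}\PP_\vartheta\big(|\check\theta-\vartheta|\ge c_0/a_N\big)\ge1/8 .
\]
\end{theorem}

\begin{proof}
Reveal also $(e_n)_{n\le0}$, whose law does not depend on $\vartheta$. The innovations for $n\ge1$ can then be computed under either hypothesis. Under $\PP_{\theta^*}$, those computed with $\theta$ equal $e_n+d_n$. Here $d_n=0$ for $n\le0$, and $A(\theta)d=(A(\theta^*)-A(\theta))e$ for $n\ge1$. Thus $d_n$ is predictable and $|d_n|\le C|\Delta|W_n$.

The likelihood ratio is $\mathcal L=\prod_{n\le N}(1+\xi_n)^2$, where $1+\xi_n=(f(e_n+d_n)/f(e_n))^{1/2}$. Put $h_n=\int(\sqrt{f(x+d_n)}-\sqrt{f(x)})^2dx$. Finite information gives $h_n\le Cm(d_n)$, and
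\[
\E[\xi_n\mid\mathcal F_{n-1}]=-h_n/2,\qquad \E[\xi_n^2\mid\mathcal F_{n-1}]\le h_n .
\]
By Lemma \ref{l:energy}, $\E\sum h_n\le CNV(a_N/(2c_0))\le Cc_0^\delta$. So $\E|\sum\xi_n|$ and $\E\sum\xi_n^2$ are as small as we please if $c_0$ is small. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we get $\PP_{\theta^*}(\mathcal L\ge1/2)\ge1/2$. The two error probabilities of any test therefore add up to at least $\E\min(1,\mathcal L)\ge1/4$.
\end{proof}

\section{Recursive ECF for the noise characteristics}

Let $U=(u_1,u_2,\dots)$ be a sequence of distinct positive frequencies. Either it has a finite number $M$ of terms, or it is infinite and $M$ is a fixed integer. Put
\[
h^{(r)}(x)=(\cos u_jx,\ \sin u_jx)_{j\le r}\in\mathbb R^{2r}.
\]
Under the law with parameter $\eta$, let $\Phi^{(r)}(\eta)$ and $\Sigma^{(r)}(\eta)$ be the mean and covariance of $h^{(r)}(e)$, and let $\psi^{(r)}(\eta)$ be the mean of its $x$-derivative. Let $G^{(r)}$ be the Jacobian of $\Phi^{(r)}$. All of these are explicit in $\varphi$ and $\varphi_\eta$ at the points $u_j$ and $u_j\pm u_l$.

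\begin{cond}\label{c:eta}
$\eta^*$ is interior to a known compact set $D_\eta$, and each $\varphi(u,\cdot)$ is $C^2$ on a neighbourhood of $D_\eta$. We have $\Phi^{(M)}(\eta)\ne\Phi^{(M)}(\eta^*)$ for $\eta\ne\eta^*$, and $G^{(M)}(\eta^*)$ has full column rank. At $\eta^*$ the matrices $\Sigma^{(r)}$ are invertible, and the increasing limits
\[
\mathcal I_0=\lim_r\psi^{(r)T}(\Sigma^{(r)})^{-1}\psi^{(r)},\qquad
\mathcal I_\eta=\lim_rG^{(r)T}(\Sigma^{(r)})^{-1}G^{(r)}
\]
are finite. For finite $U$ the limits mean the values at $r=M$.
\end{cond}

For finite $U$, the quantities $\mathcal I_0$ and $\mathcal I_\eta$ are $\psi^*C^{-1}\psi$ and $\varphi_\eta^*C^{-1}\varphi_\eta$ in the notation of \cite{GM14}, for the frequencies $\pm u_1,\dots,\pm u_M$. This is because the complex exponentials are an invertible linear transform of $h^{(M)}$.

In epoch $k$ we use the first $M_k$ frequencies. For finite $U$ take $M_k=M$. Otherwise let $M\le M_k\uparrow\infty$ so slowly that the following are $O(k)$: $M_k$ itself, the frequencies in use, and the first two $\eta$-derivatives of $\varphi$ at $u_j$ and $u_j\pm u_l$, $j,l\le M_k$, uniformly on $D_\eta$. This choice depends only on the model class. We drop the superscript $(M_k)$.

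The weights are regularized in the manner of \cite{CF}. Put $\Omega=(\Sigma(\eta)+I/k)^{-1}$ and
\[
\Lambda_k(\eta)=(G^T\Omega G)^{-1}G^T\Omega,\qquad \lambda_k(\eta)=(\psi^T\Omega\psi)^{-1}\psi^T\Omega .
\]
Either of these is replaced by zero if it is undefined or has norm above $k$. The scores are
\[
\chi_k(x,\eta)=\Lambda_k(\eta)(h(x)-\Phi(\eta)),\qquad \zeta_k(x,\eta)=\lambda_k(\eta)(h(x)-\Phi(\eta)).
\]
Write $\chi_k^*,\zeta_k^*$ for the scores at $\eta^*$, and $[d]=\max(-1,\min(1,d))$, so that $[d]^2=m(d)$.

\begin{lemma}\label{l:score}
The variables $\chi_k^*(e)$ and $\zeta_k^*(e)$ are centred and bounded by $k^C$, and
\[
\operatorname{Cov}\chi_k^*(e)\to\mathcal I_\eta^{-1},\qquad \operatorname{Var}\zeta_k^*(e)\to\mathcal I_0^{-1}.
\]
There are bounded deterministic sequences $\omega_k,\nu_k$ such that for all $x,d\in\mathbb R$ and $\eta\in D_\eta$, with $\varrho=|\eta-\eta^*|$,
\begin{gather}
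|\chi_k(x+d,\eta)-\chi_k^*(x)|+|\zeta_k(x+d,\eta)-\zeta_k^*(x)|\le k^C(\varrho+|[d]|),\label{eq:lip}\\
\eta-\eta^*+\E\chi_k(e+d,\eta)=\omega_k[d]+O\big(k^C(\varrho^2+m(d))\big),\label{eq:chi}\\
\E\zeta_k(e+d,\eta)=[d]+\nu_k^T(\eta-\eta^*)+O\big(k^C(\varrho^2+m(d))\big).\label{eq:zeta}
\end{gather}
\end{lemma}

\begin{proof}
For any vector $a$,
\[
a^TG^T\Omega Ga=\sup_w\{2w^TGa-w^T(\Sigma+I/k)w\}.
\]
So $G^T\Omega G$ increases with $k$. It is bounded below by $cI$ on a fixed ball around $\eta^*$, and it tends to $\mathcal I_\eta$ at $\eta^*$. The identity $\Lambda_k(\Sigma+I/k)\Lambda_k^T=(G^T\Omega G)^{-1}$ gives $\|\Lambda_k\|^2\le Ck$ on this ball. So the cut-off is inactive there, and the derivative of $\Lambda_k$ is bounded by $k^C$. Outside the ball, $\varrho\ge c$ and $\|\Lambda_k\|\le k$. Hence $\|\Lambda_k(\eta)-\Lambda_k(\eta^*)\|\le k^C\varrho$ on all of $D_\eta$.

At $\eta^*$ we have $\Lambda_kG=I$, so the Gauss--Markov inequality gives
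\[
(G^T\Sigma^{-1}G)^{-1}\preceq\Lambda_k\Sigma\Lambda_k^T\preceq(G^T\Omega G)^{-1}.
\]
Both ends tend to $\mathcal I_\eta^{-1}$. The same arguments apply to $\lambda_k$, because $|\psi^{(1)}(\eta^*)|=u_1|\varphi(u_1)|>0$. This proves the first assertions and (\ref{eq:lip}).

Taylor's formula for small $d$ and $\varrho$, and boundedness otherwise, give
\[
\E h(e+d)-\Phi(\eta)=\psi(\eta^*)[d]-G(\eta^*)(\eta-\eta^*)+O\big(k^C(\varrho^2+m(d))\big).
\]
Multiply by $\Lambda_k(\eta)$ or $\lambda_k(\eta)$ and use $\varrho|[d]|\le\varrho^2+m(d)$. We obtain (\ref{eq:chi}) and (\ref{eq:zeta}) with $\omega_k=\Lambda_k\psi$ and $\nu_k^T=-\lambda_kG$, evaluated at $\eta^*$. By Cauchy--Schwarz, $|\omega_k|^2\le\|\Lambda_k\Sigma\Lambda_k^T\|\,\mathcal I_0$ and $|\nu_k|^2\le\lambda_k\Sigma\lambda_k^T\|\mathcal I_\eta\|$, so both are bounded.
\end{proof}

The next recursion is linearized around an auxiliary estimate, as in \cite{Fabian}.

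\medskip\noindent
{\bf Algorithm 2} [Recursive ECF method for the noise] At the beginning of epoch $k$ start a second filter at $\bar\theta_k$. From now on $\varepsilon_n,X_n,d_n$ refer to this filter.

(a) Compute the average $\hat\Phi_k$ of $h^{(M)}(\varepsilon_n)$ over the epoch.

(b) In the first half of the epoch scan a regular grid of mesh $O(\ell^{-1/\dim\eta})$, one point per step, and keep the minimizer in $D_\eta$ of $|\hat\Phi_{k-1}-\Phi^{(M)}(\eta)|$. In the second half apply, once per step, the Gauss--Newton map
\[
\eta\mapsto\eta+(G^{(M)T}G^{(M)})^{-1}G^{(M)T}\big(\hat\Phi_{k-1}-\Phi^{(M)}(\eta)\big),
\]
skipping moves that leave $D_\eta$. Call the result $\bar\eta_{k+1}$.

(c) Update
\[
\hat\eta_n=\hat\eta_{n-1}+\frac1n\big(\bar\eta_k+\chi_k(\varepsilon_n,\bar\eta_k)-\hat\eta_{n-1}\big).
\]

\begin{lemma}\label{l:resid}
We have
\[
\sum_{J_k}m(d_n)=O_M(1),\qquad \sum_{J_k}\min(1,|d_n-X_n^T\Delta_k|)=O_M(1),
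\]
and $\varrho_k:=|\bar\eta_k-\eta^*|=O_M(\ell^{-1/2})$.
\end{lemma}

\begin{proof}
Put $a=a_\ell$ and $\Xi=1+a|\Delta_k|$. By Theorem \ref{thm:pilot}, $\Xi=O_M(1)$. We use (\ref{eq:filter}). The transient terms have sum $O_M(1)$, because $\|\min(1,\gamma^jW_0)\|_q\le C\gamma^{j\delta/q}$ for $q\ge2$. For the other terms,
\[
m(|\Delta_k|W_n)\le\Xi^2m(W_n/a),\qquad \min(1,|\Delta_k|^2W_n)\le\Xi^2\big(a^{-2}+m(W_n/a)\big).
\]
Lemma \ref{l:energy} and (\ref{eq:aN}) prove the first two claims.

By Cauchy--Schwarz, $\sum_{J_k}|[d_n]|=O_M(\sqrt\ell)$. Comparing $\hat\Phi_k$ with the i.i.d.\ average of $h^{(M)}(e_n)$ gives
\[
z_k:=|\hat\Phi_k-\Phi^{(M)}(\eta^*)|=O_M(\ell^{-1/2}).
\]
Condition \ref{c:eta} implies $|\Phi^{(M)}(\eta)-\Phi^{(M)}(\eta^*)|\ge c|\eta-\eta^*|$ on $D_\eta$. So the scan ends within $Cz_{k-1}+o(1)$ of $\eta^*$. Near $\eta^*$, a Gauss--Newton step turns an error $\varrho$ into one of at most $C\varrho^2+Cz_{k-1}\le\varrho/2+Cz_{k-1}$. Thus $\varrho_{k+1}\le Cz_{k-1}+2^{-\ell/2}$ if $z_{k-1}$ is below a small constant. Otherwise the same bound holds because $D_\eta$ is bounded.
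\end{proof}

Let $k(n)$ be the epoch containing $n$. Below, $J$ is a deterministic initial segment of $J_k$, and all bounds are uniform in $J$.

\begin{theorem}\label{thm:eta}
Under Conditions \ref{c:sys}, \ref{c:noise} and \ref{c:eta} we have $\hat\eta_N-\eta^*=O_M(N^{-1/2})$. If $\E e^2=\infty$, or if $\E e^2<\infty$ and $\E e=0$, then
\[
\sqrt N(\hat\eta_N-\eta^*)=N^{-1/2}\sum_{n\le N}\chi^*_{k(n)}(e_n)+o_P(1).
\]
\end{theorem}

\begin{proof}
Split $\chi_k(\varepsilon_n,\bar\eta_k)-\chi_k^*(e_n)$ into its conditional mean and a martingale difference. Lemma \ref{l:resid} gives $\sum_{J_k}(\varrho_k^2+m(d_n))=O_M(1)$. So (\ref{eq:burk}), (\ref{eq:lip}) and (\ref{eq:chi}) yield
\[
\sum_J\big(\bar\eta_k-\eta^*+\chi_k(\varepsilon_n,\bar\eta_k)\big)=\sum_J\chi_k^*(e_n)+\omega_k\sum_J[d_n]+O_M(k^C).
\]
Both sums on the right are $O_M(\sqrt\ell)$, the first by (\ref{eq:burk}). Summing over the epochs proves the first claim.

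For the second it suffices to show that $\sum_J[d_n]=o_P(\sqrt\ell)$. The moment bounds then make this $o(\sqrt\ell)$ in $L^1$, and we can sum over the epochs again.

Let $\E e^2=\infty$. In the notation of the previous proof,
\[
\sum_J|[d_n]|\le\Xi\sum_{J_k}\min(1,W_n/a)+O_M(1).
\]
For every $x>0$, Cauchy--Schwarz and Lemma \ref{l:energy} give
\[
\ell\,\E\min(1,W_0/a)\le\ell x/a+C\big(\ell\,\PP(W_0>x)\big)^{1/2}.
\]
Since $a/\sqrt\ell\to\infty$ and $x$ is arbitrary, the left side is $o(\sqrt\ell)$.

Let $\E e^2<\infty$ and $\E e=0$. Then $\E W_0^2<\infty$ and $\Delta_k=O_P(\ell^{-1/2})$. From (\ref{eq:filter}) and $|[d]-d|\le d^2$ we get $\sum_J|[d_n]-X_n^{*T}\Delta_k|=O_P(1)$. Since $X^*$ is centred with summable autocovariances, $\Delta_k^T\sum_JX_n^*=O_P(1)$ as well.
\end{proof}

\section{Recursive ECF for linear L\'evy systems}

The third stage re-estimates $\theta^*$ with the score $\zeta_k$, using only regressors of moderate size. When the variance is finite, these carry almost all of the regressor energy. If they carry less than half of it, we report the multiscale estimate instead.

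\medskip\noindent
{\bf Algorithm 3} [Three-stage recursive ECF method] Run Algorithms 1 and 2 in parallel. Start with $S_0=I$, $Q_0=1$ and any $\tilde\theta_0$. For $n\in J_k$ put $Z_n=X_n\mathbf 1\{|X_n|\le\ell^{1/8}\}$ and
\begin{align*}
S_n&=S_{n-1}+Z_nZ_n^T,\qquad Q_n=Q_{n-1}+|X_n|^2,\\
\tilde\theta_n&=\tilde\theta_{n-1}-S_n^{-1}Z_n\big(\zeta_k(\varepsilon_n,\bar\eta_k)+Z_n^T(\tilde\theta_{n-1}-\bar\theta_k)\big),\\
\hat\theta_n&=\begin{cases}\tilde\theta_n&\text{if }2\tr S_n\ge Q_n,\\ \bar\theta_k&\text{otherwise.}\end{cases}
\end{align*}

Multiplying the recursion by $S_n$ and summing gives
\begin{equation}\label{eq:rls}
S_N(\tilde\theta_N-\theta^*)=\tilde\theta_0-\theta^*-\sum_{n\le N}R_n,
\end{equation}
where $R_n=Z_n\big(\zeta_k(\varepsilon_n,\bar\eta_k)-Z_n^T\Delta_k\big)$ for $n\in J_k$. Put $s_k=\ell^{5/4}V(\ell^{1/8})=\ell\,\E\min(e^2,\ell^{1/4})$. Then $c\ell\le s_k\le\ell^{5/4}$ and $2s_k\le s_{k+1}\le Cs_k$.

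\begin{lemma}\label{l:S}
For $N\in J_k$ we have
\[
\tr S_N=O_M(s_k),\qquad \|S_N^{-1}\|=O_M(1/s_k),\qquad a_N^2/Q_N=O_M(1).
\]
\end{lemma}

\begin{proof}
Since $|Z_n|^2\le\ell^{1/4}m(W_n/\ell^{1/8})$, Lemma \ref{l:energy} gives $\sum_{J_k}|Z_n|^2=O_M(s_k)$. This proves the first claim.

By (\ref{eq:filter}) and Theorem \ref{thm:pilot}, $X$ is admissible on the second half of $J_{k-1}$, outside an event of probability $O(N^{-q})$ for every $q$. Apply Lemma \ref{l:exc} on this interval with the gate of epoch $k-1$. It gives $S_N\succeq cs_kI$ outside a further event of probability $C\exp(-c\ell^{3/4})$. Since always $S_N\succeq I$, the second claim follows.

On the same interval use the gate $a_N/x$, where $1\le x\le a_N/b_*$. As $NV(a_N/x)\ge cx^\delta$, we get
\[
\PP(Q_N<ca_N^2/x^2)\le C\exp(-cx^\delta)+O(N^{-q}).
\]
Since always $a_N^2/Q_N\le CN^{2/\delta}$, the third claim follows.
\end{proof}

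\begin{lemma}\label{l:R}
For initial segments $J$ of $J_k$,
\[
\sum_JR_n=\sum_JZ_n\zeta_k^*(e_n)+\nu_k^T(\bar\eta_k-\eta^*)\sum_JZ_n+O_M(\ell^{3/8})=O_M(s_k^{1/2}).
\]
\end{lemma}

\begin{proof}
By (\ref{eq:lip}) and (\ref{eq:zeta}),
\[
\zeta_k(\varepsilon_n,\bar\eta_k)=\zeta_k^*(e_n)+\nu_k^T(\bar\eta_k-\eta^*)+[d_n]+\xi_n+O\big(k^C(\varrho_k^2+m(d_n))\big),
\]
where the $\xi_n$ are martingale differences bounded by $2k^C(\varrho_k+|[d_n]|)$. By Lemma \ref{l:resid} and (\ref{eq:burk}), the last two terms contribute $O_M(k^C\ell^{1/8})$ to $\sum_JR_n$. If $Z_n\ne0$, then
\[
|[d_n]-Z_n^T\Delta_k|\le2\min(1,|d_n-X_n^T\Delta_k|)+\ell^{1/4}|\Delta_k|^2 .
\]
By Lemma \ref{l:resid} and $\ell|\Delta_k|^2=O_M(1)$, these terms contribute $O_M(\ell^{3/8})$. This is the first equality.

The martingale $\sum_JZ_n\zeta_k^*(e_n)$ has conditional variance $O_M(s_k)$ and increments at most $k^C\ell^{1/8}$. So it is $O_M(s_k^{1/2})$ by (\ref{eq:burk}). The second term is at most $C\varrho_k\sqrt\ell\,(\sum_J|Z_n|^2)^{1/2}=O_M(s_k^{1/2})$.
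\end{proof}

When $\E e^2<\infty$ and $\E e=0$, put $R_P^*=\E X_0^*X_0^{*T}$. This matrix is positive definite, since the $\nabla c_j(\theta^*)$ span $\mathbb R^p$. We can now prove the main result.

\begin{theorem}\label{thm:main}
Suppose that Conditions \ref{c:sys}, \ref{c:noise} and \ref{c:eta} hold. For arbitrary initial values, the estimates of Algorithm 3 have the following properties.
\begin{enumerate}
\item[(i)] They converge almost surely, and
\[
\hat\theta_N-\theta^*=O_M(1/a_N),\qquad \hat\eta_N-\eta^*=O_M(N^{-1/2}).
\]
In particular, $\hat\theta_N-\theta^*=O_M(N^{-1/\alpha})$ for $\alpha$-stable noise, $0<\alpha\le2$.
\item[(ii)] If $\E e^2<\infty$ and $\E e=0$, then
\[
\sqrt N\begin{pmatrix}\hat\theta_N-\theta^*\\ \hat\eta_N-\eta^*\end{pmatrix}\Rightarrow
\mathcal N\left(0,\begin{pmatrix}\mathcal I_0^{-1}(R_P^*)^{-1}&0\\0&\mathcal I_\eta^{-1}\end{pmatrix}\right).
\]
If $\E e^2=\infty$, then $\sqrt N(\hat\eta_N-\eta^*)\Rightarrow\mathcal N(0,\mathcal I_\eta^{-1})$. In both cases all moments converge as well.
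\item[(iii)] Let $U$ be dense in $(0,\infty)$. Let $e$ have a density with finite Fisher information for location, and let the noise family be differentiable in quadratic mean at $\eta^*$. Then $\mathcal I_0$ and $\mathcal I_\eta$ are the Fisher informations of $e$ for location and for $\eta$. The covariances in (ii) are then the Cram\'er--Rao bounds.
\item[(iv)] If $U$ is finite, the number of stored variables is bounded. So is the number of operations per observation, counting evaluations of elementary functions and of the model as operations. If $U$ is infinite, both are polynomial in $M_{k(N)}$, which may grow arbitrarily slowly.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $N\in J_k$. Summing Lemma \ref{l:R} over the epochs gives $\sum_{n\le N}R_n=O_M(s_k^{1/2})$. By (\ref{eq:rls}) and Lemma \ref{l:S}, $\tilde\theta_N-\theta^*=O_M(s_k^{-1/2})$. On the event $2\tr S_N\ge Q_N$ we therefore have
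\[
a_N|\hat\theta_N-\theta^*|\le(a_N^2/Q_N)^{1/2}(2\tr S_N)^{1/2}|\tilde\theta_N-\theta^*|,
\]
and the right side is $O_M(1)$. On the complement $\hat\theta_N=\bar\theta_k$, and Theorem \ref{thm:pilot} applies. The bound for $\hat\eta_N$ is in Theorem \ref{thm:eta}. Almost sure convergence follows from the fourth moments and the Borel--Cantelli lemma.

(ii) If $\E e^2=\infty$, use Theorem \ref{thm:eta}, Lemma \ref{l:score} and Lindeberg's theorem.

Let $\E e^2<\infty$ and $\E e=0$. The $W_n^2$ are uniformly integrable, and $\Delta_k$ is bounded and tends to zero in probability. Also $|Z_n-X_n|\le W_n\mathbf 1\{W_n>\ell^{1/8}\}$. So (\ref{eq:filter}) gives
\[
\ell^{-1}\sum_{J_k}\E\big(|X_n-X_n^*|^2+|Z_n-X_n^*|^2\big)\to0 .
\]
By the ergodic theorem, $S_N/N\to R_P^*$ and $Q_N/N\to\tr R_P^*$ in probability. Hence $\PP(\hat\theta_N=\tilde\theta_N)\to1$.

Since $X^*$ is centred, $\sum_JZ_n=o(\ell)$ in $L^1$, uniformly over initial segments $J$. Thus the term with $\nu_k$ in Lemma \ref{l:R} is $o_P(\sqrt\ell)$. It is also $O_M(\sqrt\ell)$, so it is $o(\sqrt\ell)$ in $L^1$. Summing over the epochs in (\ref{eq:rls}), we obtain
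\[
\sqrt N(\hat\theta_N-\theta^*)=-(R_P^*)^{-1}N^{-1/2}\sum_{n\le N}Z_n\zeta^*_{k(n)}(e_n)+o_P(1).
\]

Consider the martingale with increments $\big(Z_n\zeta^*_{k(n)}(e_n),\,\chi^*_{k(n)}(e_n)\big)$, $n\le N$. Its increments are bounded by a deterministic $o(\sqrt N)$. Its conditional covariance, divided by $N$, tends in probability to $\operatorname{diag}(R_P^*/\mathcal I_0,\ \mathcal I_\eta^{-1})$. The off-diagonal block vanishes because the covariance of the two scores is bounded and constant within an epoch, while $\sum_JZ_n=o(\ell)$ in $L^1$. The martingale central limit theorem, see \cite[Corollary 3.1]{HH}, and Theorem \ref{thm:eta} give the joint limit. In both cases the moments converge by (i).

(iii) The argument is that of Feuerverger and McDunnough \cite{FM}. Let $f$ be the density of $e$ and let $\sigma$ be the score for $\eta$. At $\eta^*$,
\[
\psi^{(r)}=-\E\big[h^{(r)}(e)(f'/f)(e)\big],\qquad G^{(r)}=\E\big[h^{(r)}(e)\sigma(e)^T\big].
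\]
So the expressions in Condition \ref{c:eta} are the covariances of the projections of $-f'/f$ and $\sigma$ onto the span of the centred components of $h^{(r)}$. If a centred $w\in L^2(f)$ is orthogonal to all these spans, then the Fourier transform of $wf$ vanishes on a dense set, so $w=0$. The projections therefore converge to the scores.

In the case of finite variance, the score of $y_n$ given the past is $\big(X_n^*(f'/f)(e_n),\ \sigma(e_n)\big)$. Its covariance, the information per observation, is $\operatorname{diag}(\mathcal I_0R_P^*,\ \mathcal I_\eta)$. In the case of infinite variance, $\mathcal I_\eta^{-1}$ is the bound for $\eta$ even when $\theta^*$ is known.

(iv) The algorithm stores two filter states, the current weights, and a fixed number of estimates, running sums and counters. Grid points are generated from the counters. Each step updates these variables and inverts a bounded number of matrices, of order at most $\max(p,\dim\eta,2M_k)$.
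\end{proof}

\emph{Remark.} For finite $U$, parts (i) and (ii) contain the conclusions of Theorem 4.1 of \cite{GM14}, with the optimal weights computed from the data. The assumption $\E e=0$ in (ii) is the one under which the three-stage method is set up in \cite{GM13}. The results concern the new recursion, and we make no claim about the recursion of \cite{GM14} under heavy tails.

They are also asymptotic. The grid searches make the constants poor in high dimension. The search for $\theta^*$ can be replaced by any procedure with the property in Lemma \ref{l:search}. For infinite variance we obtain the optimal rate for $\theta^*$, but not a limit law or an optimal constant. If the Fisher information for location is infinite, the rate in (i) still holds for finite $U$, but we do not claim that it is optimal.

\end{document}
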